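# Continuous extension of pseudo-contractive mappings and monotone mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask from which closed convex subsets $C$ of a Hilbert space $H$ all continuous pseudo-contractive self-mappings, or all continuous monotone mappings, extend to $H$ within the same class. For self-mappings of a bounded set we find a necessary and sufficient geometric condition. When $C$ has interior points, it says that $C$ is strictly convex and has the Kadec–Klee property. For monotone mappings and any $C\ne H$, extension is always possible if and only if every nonzero functional bounded above on $C$ attains its supremum at exactly one point, and either $C$ is compact or $H$ is finite-dimensional. Both results rest on a criterion for the norm-continuous extension of a single pseudo-contraction from an arbitrary set, valid when $H$ is separable or the mapping has bounded range.

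**Mathematics Subject Classification:** 47H05; 47H09; 46C05; 54C20.

**Keywords:** monotone mapping, pseudo-contractive mapping, continuous extension, denting point, Kadec–Klee property

## 1. Introduction

Fixed point problems and variational inequalities are usually posed on a closed convex set. Sometimes this set is only a constraint imposed on globally defined mappings. At other times it is a natural boundary, beyond which the mappings cannot be continued with their properties intact. This article determines which sets can act as such a boundary.

Let $H\neq\{0\}$ be a real Hilbert space and let $K\subset H$ be nonempty. A mapping $A:K\to H$ is *monotone* if
$$\langle x-y,Ax-Ay\rangle\ge0,\qquad x,y\in K,$$
and $T:K\to H$ is *pseudo-contractive* if $I-T$ is monotone. Continuity always refers to the norm topology. From now on, $C$ is a nonempty closed convex subset of $H$ and $P_C$ is its metric projection.

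Takahashi and Toyoda [2] studied common solutions for a nonexpansive $T:C\to C$ and an $\alpha$-inverse strongly monotone $A:C\to H$. The latter condition means that $I-2\alpha A$ is nonexpansive. By the Kirszbraun–Valentine theorem [3,4], both mappings extend to $H$ within their classes. Zegeye and Shahzad [5] and Chamnarnpan and Kumam [1] passed to a continuous pseudo-contractive $T:C\to C$ and a continuous monotone $A:C\to H$. The case $C=H$ appears separately in [1, Corollary 3.5]. This suggests the following question.

> For which sets $C$ are the mappings of [1] always restrictions of mappings of the same kind defined on all of $H$?

Some sets must be excluded. The field $(y_1,y_2)\mapsto(2y_1y_2,\ y_2^2-y_1^2)$ is monotone on the half-plane $y_2\ge0$. Yet its values at $(\pm1,0)$ force any continuous monotone extension to take the value $(0,-1)$ at the origin, where the field vanishes (Lemmas 2.3 and 2.7).

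The classical extension theory of Minty [6] and Debrunner and Flor [7] produces maximal monotone extensions, which may be multivalued. Fitzpatrick [8] showed that such operators are continuous on a dense $G_\delta$ subset of the interior of their domain. Bauschke and Wang [9] gave an explicit maximal monotone extension. For convex functions, Schulz and Schwartz [10] characterized the existence of finite extensions. Azagra and Mudarra characterized the 1-jets with a $C^1$ convex extension on arbitrary subsets of $\mathbb R^n$ [11] and on compact subsets of Hilbert spaces [12]. De Bernardi and Veselý [13] describe the finite-dimensional convex sets from which continuous quasiconvex functions extend. Those results use a scalar function, which a monotone mapping does not provide.

We answer the question for self-mappings of bounded sets in Theorem 3.2, and for monotone mappings on all closed convex sets in Theorem 3.5. The two answers differ. On the unit ball of an infinite-dimensional space, every continuous pseudo-contractive self-mapping extends, while some continuous monotone mapping does not. The main tool is Theorem 3.1, which decides whether a given mapping on an arbitrary set extends, provided that $H$ is separable or $T$ has bounded range.

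## 2. Preliminaries

We use two known results.

**Lemma 2.1** [3,4]. *A nonexpansive mapping from a subset of a Hilbert space into a Hilbert space has a nonexpansive extension to the whole space.*

**Lemma 2.2** [14]. *Let $X$ be a weakly compact convex subset of $H$ and let $Y$ be a convex set. If $f:X\times Y\to\mathbb R$ is affine in each variable and weakly continuous in the first, then $\max_X\inf_Yf=\inf_Y\max_Xf$.*

Fix a monotone $A:K\to H$ and put $T=I-A$. For $y\in K$ and $z=(x,a)\in H\times H$, write
$$g_y=(y,Ay),\qquad Q(z)=\langle x,a\rangle=\tfrac14\big(\|x+a\|^2-\|x-a\|^2\big),\qquad m(z)=\inf_{y\in K}Q(z-g_y).$$
Then $m(g_y)=0$. The function $\Phi=Q-m$ is the Fitzpatrick function [15]. It is a supremum of continuous affine functions.

A *measure* will always be a finitely supported probability measure $\mu$ on $K$. Its *mean* is the triple
$$\bar x=\int y\,d\mu,\qquad \bar a=\int Ay\,d\mu,\qquad v=\int\langle y,Ay\rangle\,d\mu-\langle\bar x,\bar a\rangle .$$
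The mean of $\mu_n$ is denoted by $(\bar x_n,\bar a_n,v_n)$. Expansion gives
$$\int Q(z-g_y)\,d\mu(y)=Q\big(z-(\bar x,\bar a)\big)+v. \tag{2.1}$$
Taking $z=g_{y'}$ and integrating in $y'$ shows that $v\ge0$.

We call $z'\in H\times H$ *forced* if there are measures with $(\bar x_n,\bar a_n)\to z'$ and $v_n\to0$. This is a form of the representable closure of [16]. Each $g_y$ is forced. By (2.1), a forced point $z'$ satisfies
$$Q(z-z')\ge m(z)\quad\text{for all }z,\qquad\text{and hence}\qquad m(z')\ge0. \tag{2.2}$$

**Lemma 2.3.** *Let $\tilde A$ be a monotone extension of $A$ that is defined near $x$ and continuous at $x$. If $\bar x_n\to x$ and $v_n\to0$, then $\bar a_n\to\tilde Ax$.*

*Proof.* By (2.1), $\langle\xi-\bar x_n,\tilde A\xi-\bar a_n\rangle\ge-v_n$ for all $\xi$ in the domain of $\tilde A$. Take $\xi=\bar x_n+\delta e_n$, where $e_n$ is a unit vector in the direction of $\bar a_n-\tilde Ax$. Then
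$$\|\bar a_n-\tilde Ax\|\le\|\tilde A(\bar x_n+\delta e_n)-\tilde Ax\|+v_n/\delta .$$
Let $n\to\infty$ and then $\delta\to0$. □

We next use Minty's parametrization [6]. Put $p_y=y+Ay$. A nonexpansive $N:H\to H$ is *admissible* if $Np_y=Ty$ for all $y\in K$. For such $N$, set
$$J_N=\tfrac12(I+N),\qquad z_N(p)=(J_Np,\ p-J_Np).$$
The mapping $J_N$ is firmly nonexpansive, and $z_N(H)$ is a monotone set containing every $g_y$.

**Lemma 2.4.** *Let $(z_i,\eta_i)_{i\in\Lambda}$ be a family in $(H\times H)\times[0,\infty)$ that contains all pairs $(g_y,0)$ and satisfies $Q(z_i-z_j)\ge-\eta_i-\eta_j$. Then some admissible $N$ satisfies $Q(z_N(p)-z_i)\ge-\eta_i$ for all $p\in H$ and $i\in\Lambda$.*

*Proof.* Write $z_i=(x_i,a_i)$ and let $(e_i)$ be the standard basis of $\ell^2(\Lambda)$. The hypothesis says that
$$(x_i+a_i,\ 2\sqrt{\eta_i}\,e_i)\longmapsto x_i-a_i$$
is a well-defined nonexpansive mapping on a subset of $H\oplus\ell^2(\Lambda)$. Extend it by Lemma 2.1 and restrict the extension to $H\oplus\{0\}$. The resulting $N$ is admissible, and $\|Np-(x_i-a_i)\|^2\le\|p-(x_i+a_i)\|^2+4\eta_i$. □

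The following construction is modelled on the explicit extension of [9]. The property we need is its final alternative.

**Lemma 2.5.** *There is an admissible $N_0$, with values in $\overline{\operatorname{conv}}\,T(K)$, such that for every $p$ either $z_{N_0}(p)$ is forced or $m(z_{N_0}(p))>0$.*

*Proof.* Let $E$ be the closed convex hull of the triples $(y,Ay,\langle y,Ay\rangle)$. On $E$ we have $s\ge\langle x,a\rangle$. Minimize over $(x,a,s)\in E$ the function
$$s+\tfrac12\|x-p\|^2+\tfrac12\|a-p\|^2=(s-\langle x,a\rangle)+\tfrac12\|x+a-p\|^2+\tfrac12\|p\|^2 .$$
It is bounded below, and the parallelogram law shows that minimizing sequences converge. The unique minimizer $(x_p,a_p,s_p)$ satisfies
$$s-s_p+\langle x_p-p,x-x_p\rangle+\langle a_p-p,a-a_p\rangle\ge0,\qquad (x,a,s)\in E. \tag{2.3}$$
Define $N_0p=x_p-a_p\in\overline{\operatorname{conv}}\,T(K)$. For $p=p_y$, the minimizer is $(y,Ay,\langle y,Ay\rangle)$, so $N_0p_y=Ty$.

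Adding (2.3) for two values of $p$, and writing $\Delta$ for differences, gives $\|\Delta x\|^2+\|\Delta a\|^2\le\langle\Delta p,\Delta x+\Delta a\rangle$. Therefore
$$\|\Delta x-\Delta a\|^2\le2\langle\Delta p,\Delta x+\Delta a\rangle-\|\Delta x+\Delta a\|^2\le\|\Delta p\|^2,$$
and $N_0$ is admissible.

Put $\bar z=(x_p,a_p)$, $e=p-x_p-a_p$ and $v=s_p-\langle x_p,a_p\rangle$. Then $z:=z_{N_0}(p)=\bar z+\frac12(e,e)$. For $y\in K$, let $\sigma=p_y-x_p-a_p$. From (2.3), and from (2.1) by passage to the limit, we get respectively
$$Q(g_y-\bar z)\ge v+\langle e,\sigma\rangle,\qquad Q(g_y-\bar z)\ge-v .$$
Averaging these inequalities yields
$$Q(g_y-z)=Q(g_y-\bar z)-\tfrac12\langle e,\sigma\rangle+\tfrac14\|e\|^2\ge\tfrac14\|e\|^2 .$$
Thus $m(z)>0$ if $e\ne0$. If $e=0$, the first inequality gives $m(z)\ge v$. If $e=0$ and $v=0$, then $z=\bar z$ is forced. □

For admissible $N$ and $\varepsilon>0$, define
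$$\kappa_N(p,\varepsilon)=\inf_{\|e\|=1}\langle J_N(p+\varepsilon e)-J_Np,\ e\rangle\ge0 .$$
We call $p$ *$\varepsilon$-good for $N$* if $\kappa_N(p,\varepsilon)>0$.

**Lemma 2.6.** *Let $N,N_1,N_2,\dots$ be admissible.*

1. *$\kappa_N$ is continuous in $p$ and nondecreasing in $\varepsilon$. If $\|q-p\|\ge\varepsilon$, then $\|J_Nq-J_Np\|\ge\kappa_N(p,\varepsilon)$.*
2. *$p$ is $\varepsilon$-good for $N$ if and only if $\inf_{\|q-p\|=\varepsilon}\|J_Nq-J_Np\|>0$.*
3. *$\sum_j2^{-j}N_j$ is admissible, and a point that is $\varepsilon$-good for one $N_j$ is $\varepsilon$-good for this sum.*
4. *If $D\supset T(K)$ is closed and convex, then $P_DN$ is admissible, and a point that is $\varepsilon$-good for $N$ is $\varepsilon$-good for $P_DN$.*

*Proof.* Part (1) holds because $J_N$ is Lipschitz and monotone. Part (2) follows from (1) and firm nonexpansiveness. The series in (3) converges because its mappings are nonexpansive and agree at a point, and its $\kappa$ is at least $2^{-j}\kappa_{N_j}$.

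For (4), suppose that $\|q_n-p\|=\varepsilon$ and that $u_n=P_DNq_n-P_DNp$ satisfies $u_n+q_n-p\to0$. Put $w_n=Nq_n-Np$. As $P_D$ is firmly nonexpansive,
$$\|w_n-u_n\|^2\le\|w_n\|^2-\|u_n\|^2\le\varepsilon^2-\|u_n\|^2\to0 .$$
Hence $w_n+q_n-p\to0$, and (2) applies. □

The last three lemmas concern convex domains.

**Lemma 2.7.** *Let $\phi:H\to\mathbb R$ be convex and $C^1$. Let $t(y)=\langle\nu,y\rangle+\tau$ be nonnegative on $C$. Then $W=t\nabla\phi-\phi\,\nu$ is continuous and monotone on $C$.*

*Proof.* With $\beta(y',y)=\phi(y')-\phi(y)-\langle\nabla\phi(y),y'-y\rangle\ge0$, we have
$$\langle Wy-Wy',y-y'\rangle=t(y)\beta(y',y)+t(y')\beta(y,y').\qquad\square$$

A point $x\in C$ is a *denting point* if $x\notin\overline{\operatorname{conv}}\{y\in C:\|y-x\|\ge\varepsilon\}$ for every $\varepsilon>0$. Such a point is extreme. The next property is standard (compare [17]).

**Lemma 2.8.** *Let $x$ be a denting point of a bounded set $C$, and let $f:C\to H$ be bounded and continuous. If measures $\mu_n$ on $C$ satisfy $\bar x_n\to x$, then $\int f\,d\mu_n\to f(x)$.*

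*Proof.* It suffices to show that $t_n=\mu_n\{\|y-x\|\ge\varepsilon\}\to0$ for each $\varepsilon>0$. Otherwise $t_n\to t>0$ along a subsequence. Weak compactness then gives $x=tb+(1-t)b'$, with $b'\in C$ and $b\in\overline{\operatorname{conv}}\{y\in C:\|y-x\|\ge\varepsilon\}$. Since $x$ is extreme, $b=x$, a contradiction. □

**Lemma 2.9.** *Suppose that $y_n\in C$, that $(x_n)$ converges in $H$, and that $s_n<\langle\ell_n,y_n\rangle<\langle\ell_n,x_n\rangle$ for some $\ell_n\in H$ and $s_n\in\mathbb R$. Suppose also that each point of $C$ has a neighbourhood meeting only finitely many of the slices $S_n=\{y\in C:\langle\ell_n,y\rangle>s_n\}$. Then some continuous monotone mapping on $C$ has no continuous monotone extension to $H$.*

*Proof.* Pass to a subsequence with $y_k\notin S_n$ for $k<n$. For any $M_n>0$, the locally finite sum
$$Ay=\sum_nM_n(\langle\ell_n,y\rangle-s_n)_+\,\ell_n$$
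is continuous and monotone on $C$. Choose the $M_n$ inductively so that $\langle Ay_n,x_n-y_n\rangle\ge n\|x_n-y_n\|$. A monotone extension then satisfies $\|\tilde Ax_n\|\ge n$, so it is discontinuous at $\lim x_n$. □

## 3. Extension theorems

We first treat a single mapping and then characterize the domains.

**Theorem 3.1.** *Let $K\subset H$ be nonempty, let $A:K\to H$ be monotone, and put $T=I-A$. Assume that $H$ is separable or that $T(K)$ is bounded. Then $A$ has a continuous monotone extension to $H$ if and only if the following conditions hold:*

*(E1) for every $x\in H$ there is $a\in H$ with $\inf_{y\in K}\langle x-y,a-Ay\rangle>-\infty$;*

*(E2) for any measures on $K$ such that $(\bar x_n)$ converges and $v_n\to0$, the sequence $(\bar a_n)$ converges.*

*If $T(K)$ is bounded, then (E1) is automatic, and under (E2) the mapping $T$ has a continuous pseudo-contractive extension $\tilde T:H\to\overline{\operatorname{conv}}\,T(K)$.*

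*Proof.* If $\tilde A$ is a continuous monotone extension, then (E1) holds with $a=\tilde Ax$, and (E2) follows from Lemma 2.3. If $T(K)$ is bounded, (E1) follows from $4Q((x,a)-g_y)\ge-\|x-a-Ty\|^2$.

Now assume (E1) and (E2). Call $z$ *$\varepsilon$-stable* if there is $\delta_z\in(0,\varepsilon]$ with the following property: for each $h$ with $\|h\|\le\delta_z$, there is $k$ with
$$\|k\|\le\varepsilon,\qquad m(z+(h,k))\ge-\varepsilon\delta_z .$$
The construction has four steps.

**Step 1.** *Every forced point is $\varepsilon$-stable for every $\varepsilon>0$.*

By translating the graph, we may take the forced point to be $(0,0)$. Suppose it is not $\varepsilon$-stable, and let $\delta_n\downarrow0$ with $\delta_n\le\varepsilon$. Apply Lemma 2.2 to the function $(k,\mu)\mapsto\int Q((h,k)-g_y)\,d\mu$, with $\|k\|\le\varepsilon$. We obtain vectors $h_n$ with $\|h_n\|\le\delta_n$, and measures $\mu_n$, such that
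$$\varepsilon\|h_n-\bar x_n\|-\langle h_n,\bar a_n\rangle+s_n<-\varepsilon\delta_n,\qquad s_n:=\int Q(g_y)\,d\mu_n .$$
Here $s_n\ge0$ by (2.2). It follows that
$$\|\bar a_n\|>\varepsilon,\qquad \varepsilon\|\bar x_n\|+s_n<\delta_n\|\bar a_n\| .$$
Put $t_n=\varepsilon/\|\bar a_n\|\in(0,1)$. Then $t_n\bar x_n\to0$, $t_ns_n\to0$ and $\|t_n\bar a_n\|=\varepsilon$.

Choose measures $\mu_n^0$ whose means tend to $(0,0,0)$. The means $(\bar x_n',\bar a_n',v_n')$ of $t_n\mu_n+(1-t_n)\mu_n^0$ satisfy $\bar x_n'\to0$, $v_n'\to0$ and $\|\bar a_n'\|\to\varepsilon$. Interlacing these measures with the $\mu_n^0$ contradicts (E2).

**Step 2.** *Fix $\varepsilon>0$. Let $Z$ be either the set of all forced points, or a single $\varepsilon$-stable point at which $m>0$. Then there is one admissible $N$ for which $x+a$ is $6\varepsilon$-good for every $(x,a)\in Z$.*

Let $Z'=Z\cup\{g_y:y\in K\}$. Consider all triples $(z,w,\delta)$ of the following two kinds:

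- $z\in Z'$, $w=0$ and $\delta=0$;
- $z\in Z$, $\delta=\delta_z$ and $w=(h,k)$, where $\|h\|\le\delta_z$ and $k$ is supplied by stability.

For each triple and each $z'\in Z'$,
$$Q(z+w-z')\ge-\varepsilon\delta .$$
For forced $z'$ this follows from (2.2). Otherwise $Z=\{z'\}$, and the inequality reduces to $Q(w)\ge-\varepsilon\delta$ or to $m(z')\ge0$.

For two triples we have $Q(w+w')\le2\varepsilon(\delta+\delta')$. Consequently
$$
\begin{aligned}
Q\big(z+\tfrac w2-z'-\tfrac{w'}2\big)&=\tfrac12Q(z+w-z')+\tfrac12Q(z'+w'-z)-\tfrac14Q(w+w')\\
&\ge-\varepsilon\delta-\varepsilon\delta' .
\end{aligned}
$$
Let $N$ be given by Lemma 2.4 for the family $(z+\frac w2,\ \varepsilon\delta)$.

Fix $z=(x,a)\in Z$, and put $p=x+a$ and $\delta=\delta_z$. Since $0\le Q(z_N(p)-z)=-\|J_Np-x\|^2$, we have $z_N(p)=z$. Suppose that $z_N(q)=z+(u,b)$ with $\|u\|\le\delta/4$. Choose $h$ with $\|h\|=\delta$ and $\langle h,b\rangle=\delta\|b\|$, and take the corresponding $k$. Then
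$$-\varepsilon\delta\le\langle u-\tfrac h2,\ b-\tfrac k2\rangle\le-\tfrac\delta4\|b\|+\tfrac38\varepsilon\delta .$$
Thus $\|b\|\le\frac{11}2\varepsilon$, and $\|q-p\|=\|u+b\|<6\varepsilon$. Hence $\|q-p\|=6\varepsilon$ implies $\|J_Nq-J_Np\|>\delta/4$. Lemma 2.6(2) proves the claim.

**Step 3.** *There is a countable family of admissible mappings such that, for every $p\in H$ and $\varepsilon>0$, the point $p$ is $\varepsilon$-good for one of them.*

Steps 1 and 2, with $\varepsilon=1/n$, provide countably many mappings that serve all $p$ for which $z_{N_0}(p)$ is forced. By Lemma 2.5, it remains to treat the points with $m(z_{N_0}(p))>0$.

*Suppose that $T(K)$ is bounded*, say by $M>0$. Then $N_0$ is also bounded by $M$. The function
$$d(p)=\inf_{y\in K}\big(\|p-p_y\|-\|N_0p-Ty\|\big)$$
is Lipschitz and vanishes at each $p_y$. If $m_0=m(z_{N_0}(p))>0$, then $\|p-p_y\|^2\ge\|N_0p-Ty\|^2+4m_0$ for all $y$. Hence
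$$d(p)\ge\sqrt{4M^2+4m_0}-2M>0 .$$
So the open sets $U_j=\{d>M/j\}$, $j\ge1$, cover the remaining points.

The mapping equal to $(1-1/j)N_0$ on $U_j$, and to $Ty$ at each $p_y$, is nonexpansive by the definition of $U_j$. Lemma 2.1 extends it to an admissible mapping. That mapping is a strict contraction on $U_j$. Every point of $U_j$ is therefore $\varepsilon$-good for it for small $\varepsilon$, and hence for all $\varepsilon$.

*Suppose that $H$ is separable.* We show that any $z=(x,a)$ with $m(z)>0$ is $\varepsilon$-stable. The sets
$$\Sigma_n=\{\xi\in H:\ \Phi(\xi,b)\le n\text{ for some }b\text{ with }\|b\|\le n\}$$
are increasing and convex. They are closed by weak compactness, and they cover $H$ by (E1). Baire's theorem gives an interior point $\xi_0$ of one of them. Since $x$ is the midpoint of $\xi_0$ and $2x-\xi_0$, it too is interior to some $\Sigma_n$.

Thus there is $\rho>0$ such that each $h$ with $\|h\|\le\rho$ admits $b$ with $\|b\|\le n$ and $\Phi(x+h,b)\le n$. For $z_t=z+t(h,b-a)$, convexity gives
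$$m(z_t)\ge Q(z_t)-(1-t)\Phi(z)-tn .$$
The right side tends to $m(z)>0$ as $t\downarrow0$, uniformly in $h$. A small $t$ therefore proves stability, with $\delta_z=t\rho$.

By Step 2, for each $\varepsilon=1/n$ every $p$ is now $6\varepsilon$-good for some admissible mapping. Goodness is an open condition on $p$, so Lindelöf's theorem gives a countable family.

**Step 4.** *Construction of the extension.*

List the family as $N_1,N_2,\dots$ and put $N=\sum_j2^{-j}N_j$. By Lemma 2.6(3), every point is $\varepsilon$-good for $N$ for every $\varepsilon$. We modify $N$, keeping this property, so that $J=J_N$ also satisfies
$$\inf_{q\in H}\langle Jq-\xi,q\rangle>-\infty\qquad\text{for every }\xi\in H. \tag{3.1}$$

If $T(K)$ is bounded, replace $N$ by $P_DN$, where $D=\overline{\operatorname{conv}}\,T(K)$. Lemma 2.6(4) preserves goodness, and (3.1) holds because the new $N$ is bounded.

Otherwise, use (E1) to choose for each $\xi\in H$ a point $z_\xi=(\xi,a_\xi)$ with $m(z_\xi)>-\infty$. Lemma 2.4 applies to the pairs $(g_y,0)$ and $(z_\xi,\eta_\xi)$, where
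$$\eta_\xi=\|\xi\|^2+\|a_\xi\|^2+|m(z_\xi)| .$$
It gives an admissible $N_*$ such that, with $s=J_{N_*}q$,
$$\langle s-\xi,q\rangle\ge\langle s-\xi,s+a_\xi\rangle-\eta_\xi\ge-\tfrac14\|\xi+a_\xi\|^2-\eta_\xi .$$
So $J_{N_*}$ satisfies (3.1). Since $\langle J_Nq-J_N0,q\rangle\ge0$, replacing $N$ by $\frac12(N+N_*)$ achieves (3.1) and preserves goodness.

We show that $J$ is onto, by the argument of Brezis and Haraux [18]. Given $x$, solve the strongly monotone Lipschitz equations $Jq_n+q_n/n=x$. By (3.1), the sequence $\langle x-\xi,q_n\rangle$ is bounded below for every $\xi$. The uniform boundedness principle shows that $(q_n)$ is bounded, so $Jq_n\to x$. Along a subsequence with $q_n\rightharpoonup p$,
$$\|Jq_n-Jp\|^2\le\langle Jq_n-Jp,q_n-p\rangle\to0 .$$
Hence $Jp=x$.

By Lemma 2.6(1), $J$ is injective and $J^{-1}$ is continuous. Define $\tilde T=N\circ J^{-1}$ and $\tilde A=I-\tilde T$. The graph of $\tilde A$ is $z_N(H)$, so $\tilde A$ is a continuous monotone extension of $A$. In the bounded case, $\tilde T(H)\subset D$. □

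The averaging in Step 4 is in the spirit of Asplund's averaging of norms [19]. Properties inherited by averages of resolvents are studied in [20].

We now turn to the self-mappings considered in [1].

**Theorem 3.2.** *Let $C$ be a nonempty bounded closed convex subset of a real Hilbert space $H$. The following are equivalent.*

1. *Every continuous pseudo-contractive $T:C\to C$ has a continuous pseudo-contractive extension $H\to H$.*
2. *Every such $T$ has a continuous pseudo-contractive extension $H\to C$. In particular, this extension has the same fixed points as $T$.*
3. *Whenever $x,c,c_1,c_2,\dots\in C$ satisfy*
$$\sup_{y\in C}\langle c_n-c,\ x-y\rangle\to0, \tag{3.2}$$
*either $c_n\to c$ or $x$ is a denting point of $C$.*

*Proof.* Clearly (2) implies (1).

**Step 1.** *Condition (3) implies (2).*

We check (E2) for $A=I-T$. Let $\bar x_n\to x$ and $v_n\to0$. Put $c_n=\int Ty\,d\mu_n\in C$ and $c=Tx$. Since $\bar a_n=\bar x_n-c_n$, it suffices to show that $c_n\to c$. If $x$ is denting, this follows from Lemma 2.8.

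Suppose $x$ is not denting. For $y\in C$ and $t\in(0,1)$, put $y_t=x+t(y-x)$. By (2.1),
$$\big\langle y_t-\bar x_n,\ (Ay_t-Ax)+(x-\bar x_n)+(c_n-c)\big\rangle\ge-v_n .$$
All the vectors here are uniformly bounded. Dividing by $t$ gives
$$\limsup_{n}\ \sup_{y\in C}\langle c_n-c,x-y\rangle\le\operatorname{diam}(C)\,\sup_{y\in C}\|Ay_t-Ax\| .$$
Letting $t\downarrow0$ proves (3.2), so $c_n\to c$. Theorem 3.1 now gives (2).

For the remaining implication, suppose that (3) fails for $x,c,c_n$. After passing to a subsequence, $\|c_n-c\|\ge\rho>0$ and $c_n\rightharpoonup c'\in C$. We construct a self-mapping that violates (1). In each of the next two steps we translate $C$ so that it contains $0$. We then write $R=\sup_C\|y\|$ and $P=P_{C/2}$. The mapping $I-P$ is monotone and vanishes on $C/2$.

**Step 2.** *The case $c'\ne c$.*

Translate so that $x=0$. By (3.2), the vector $\nu=c'-c\neq0$ satisfies $t(y):=\langle\nu,y\rangle\ge0$ on $C$. For $\theta>0$, put
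$$Wy=2t(y)y-\|y\|^2\nu,\qquad Ay=\tfrac12(y-Py)-\tfrac14c+\theta Wy .$$
By Lemma 2.7, $A$ is continuous and monotone on $C$. The mapping $T=I-A$ is
$$Ty=\big(\tfrac12-2\theta t(y)\big)y+\tfrac14(2Py)+\big(\tfrac14-\theta\|y\|^2\big)c+\theta\|y\|^2c' .$$
For small $\theta$, the coefficients are nonnegative and have sum at most $1$. Hence $T(C)\subset C$.

Since $0$ is not denting, there are $\varepsilon>0$ and measures $\mu_n$ on $\{y\in C/2:\|y\|\ge\varepsilon\}$ with $\bar x_n\to0$. Then $\int t\,d\mu_n\to0$. As $\langle y,Wy\rangle=t(y)\|y\|^2\le R^2t(y)$, we get $v_n\to0$. On the other hand,
$$\|\bar a_n-A0\|=\theta\Big\|\int Wy\,d\mu_n\Big\|\ge\theta\varepsilon^2\|\nu\|-o(1).$$
By Lemma 2.3, $T$ has no continuous pseudo-contractive extension.

**Step 3.** *The case $c'=c$.*

Translate so that $c=0$. Then $c_n\rightharpoonup0$, so (3.2) gives
$$\tau(c_n):=\sup_{y\in C}\langle c_n,-y\rangle\to0 .$$
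Pass to a subsequence with $|\langle c_i,c_j\rangle|\le\rho^22^{-i-j}$ for $i\ne j$. For any set $\Gamma$ of $n$ indices,
$$\Big\|\sum_{i\in\Gamma}c_i\Big\|^2\le nR^2+\rho^2. \tag{3.3}$$
It follows that there is $n_0$ such that each $y\in C$ satisfies $\langle c_i,y\rangle>\rho^2/8$ for at most $n_0$ indices $i$.

Split the sequence into consecutive blocks. The $k$th block consists of one vector $\nu_k$ and a set $I_k$ of $k$ further vectors. Define
$$D_k=\{y\in C:\langle u,y\rangle\le\rho^2/4\ \text{for all }u\in I_k\},\qquad \phi_k=\tfrac12\operatorname{dist}(\cdot,D_k)^2,$$
$$t_k(y)=\langle\nu_k,y\rangle+\tau(\nu_k),\qquad W_ky=t_k(y)(y-P_{D_k}y)-\phi_k(y)\nu_k .$$
Each $D_k$ contains $0$. Each $W_k$ is monotone on $C$ by Lemma 2.7, and vanishes on $D_k$. By the choice of $n_0$, every point of $C$ has a neighbourhood in $C$ on which all but at most $n_0$ of the $W_k$ vanish. Therefore
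$$A=\tfrac12(I-P)+\theta\sum_kW_k$$
is continuous and monotone on $C$, with $A0=0$.

Let $\sum'$ run over the at most $n_0$ indices with $y\notin D_k$. For $T=I-A$ we have
$$Ty=\Big(\tfrac12-\theta{\sum}'t_k(y)\Big)y+\tfrac14(2Py)+\theta{\sum}'\big(t_k(y)P_{D_k}y+\phi_k(y)\nu_k\big).$$
Since $0\le t_k\le2R^2$ and $0\le\phi_k\le R^2/2$ on $C$, a small $\theta>0$ again ensures $T(C)\subset C$.

Let $\mu_k$ be the uniform measure on $\frac12I_k$. By (3.3), $\bar x_k\to0$. A point $y\in\frac12I_k$ belongs to $C/2$ and to every $D_l$ with $l\ne k$, so $Ay=\theta W_ky$. It also satisfies $\operatorname{dist}(y,D_k)\ge\rho^2/(4R)$. Moreover, $\langle\nu_k,y\rangle$ and $t_k(y)$ tend to zero uniformly over $y\in\frac12I_k$. Consequently
$$v_k\to0,\qquad \|\bar a_k\|\ge\frac{\theta\rho^5}{32R^2}-o(1).$$
Lemma 2.3 excludes a continuous extension. □

A convex set with interior points is *strictly convex* if its boundary contains no nontrivial segment. It has the *Kadec–Klee property* if every sequence in it that converges weakly to a boundary point converges in norm. For such sets, Theorem 3.2 takes a simple form.

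**Corollary 3.3.** *Let $C$ be bounded, closed and convex, with nonempty interior. The following are equivalent.*

1. *Every continuous pseudo-contractive $T:C\to C$ has a continuous pseudo-contractive extension $H\to C$.*
2. *Every bounded continuous monotone $A:C\to H$ has a continuous monotone extension to $H$.*
3. *$C$ is strictly convex and has the Kadec–Klee property.*

*Proof.* First, (3) holds exactly when all boundary points are denting. A denting point is extreme, and by Mazur's theorem weak convergence to it implies norm convergence. Conversely, under (3), a supporting functional at a boundary point $x$ attains its maximum only at $x$. Every maximizing sequence converges to $x$ weakly, hence in norm. Thus $x$ is denting.

If all boundary points are denting, then (E2) holds for every bounded continuous monotone $A$. Indeed, use Lemma 2.8 at boundary points and Lemma 2.3 at interior points. Theorem 3.1 gives (2), and Theorem 3.2 shows that (2) implies (1).

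Finally, assume (1) and let $x\in\partial C$. Choose $\nu\ne0$ with $\langle\nu,y-x\rangle\ge0$ on $C$. Scale it so that $c$ and $c+\nu$ both lie in $C$ for some $c$. Theorem 3.2(3), with $c_n=c+\nu$, shows that $x$ is denting. □

For compact sets, whether or not they have interior points, we obtain the following.

**Corollary 3.4.** *A nonempty compact convex set $C$ has the properties in Theorem 3.2 if and only if every supporting hyperplane with a nonzero normal in $C-C$ meets $C$ in exactly one point.*

*Proof.* If such a hyperplane meets $C$ in a segment, then its midpoint and a constant sequence $c_n$ violate Theorem 3.2(3). Conversely, suppose that (3.2) holds and $c_n\not\to c$. A cluster point $c'\ne c$ gives a functional $\langle c'-c,\cdot\rangle$ minimized on $C$ at $x$, and only there. By compactness, $x$ is denting. □

For the other class of mappings in [1], no boundedness assumption on $C$ is needed.

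**Theorem 3.5.** *Let $C\ne H$ be a nonempty closed convex subset of a real Hilbert space $H$. Every continuous monotone $A:C\to H$ has a continuous monotone extension to $H$ if and only if both of the following hold:*

*(M1) every nonzero continuous linear functional bounded above on $C$ attains its supremum at exactly one point;*

*(M2) $C$ is compact or $H$ is finite-dimensional.*

*Proof.* **Step 1.** *Condition (M1) is necessary.*

Suppose that the supremum of $\langle\ell,\cdot\rangle$ is attained at two points. After a translation these are $\pm h$. Put $\nu=-\ell$. Then $Wy=2\langle\nu,y\rangle y-\|y\|^2\nu$ is monotone on $C$. The uniform measure on $\{\pm h\}$ has mean $(0,-\|h\|^2\nu,0)$, while $W0=0$. By Lemma 2.3, $W$ does not extend.

Suppose instead that the finite supremum $s$ is not attained. Apply Lemma 2.9 with $\ell_n=\ell$, $s_n=s-1/n$, any $y_n\in S_n$, and a constant sequence $x_n=x$ with $\langle\ell,x\rangle>s$.

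**Step 2.** *Condition (M2) is necessary.*

Suppose first that some bounded subset of $C$ is not relatively compact. Choose $y_n\in C$ with $y_n\rightharpoonup u\in C$ and $\|y_n-u\|\ge\rho>0$. Put $e_n=(y_n-u)/\|y_n-u\|$, so that $e_n\rightharpoonup0$. Since $C\ne H$, there is $\nu\ne0$ with $\langle\nu,y-u\rangle\ge-\rho/4$ on $C$. Set
$$\ell_n=e_n-\nu,\qquad s_n=\langle\ell_n,u\rangle+\rho/2,\qquad x_n=u-L\nu .$$
On $S_n$ we have $\langle e_n,y-u\rangle>\rho/4$, so the slices are locally finite. Furthermore,
$$\langle\ell_n,y_n-u\rangle=\|y_n-u\|+o(1),\qquad \langle\ell_n,x_n-u\rangle=L\|\nu\|^2+o(1).$$
For large $L$, Lemma 2.9 applies after discarding finitely many terms.

It remains to consider an unbounded $C$ whose bounded subsets are relatively compact, with $\dim H=\infty$. We may assume that $0\in C$. Compactness provides a unit vector $d$ with $\mathbb R_+d\subset C$. It also provides unit vectors $e_n\perp d$ with $|\langle e_n,y\rangle|\le1/n$ for all $y\in C$ with $\|y\|\le n$. Take
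$$\ell_n=e_n+d/n^2,\qquad s_n=2/n,\qquad y_n=3nd,\qquad x_n=4e_n/n .$$
The slice $S_n$ misses the ball of radius $n$, and $\langle\ell_n,y_n\rangle=3/n<4/n=\langle\ell_n,x_n\rangle$. Lemma 2.9 applies again.

**Step 3.** *Conditions (M1) and (M2) imply (E1).*

Let $\nu\ne0$ be bounded below on $C$, and let $x_\nu$ be its unique minimizer. Compactness of $C\cap\{\|y-x_\nu\|=\varepsilon\}$, together with convexity, gives for each $\varepsilon>0$ a constant $\lambda>0$ such that
$$\langle\nu,y-x_\nu\rangle\ge\lambda\|y-x_\nu\|\qquad(y\in C,\ \|y-x_\nu\|\ge\varepsilon). \tag{3.4}$$
Such a $\nu$ exists because $C\neq H$. Hence there are $\nu_0$ and $M_0$ with
$$\|y\|\le\langle\nu_0,y\rangle+M_0\qquad(y\in C). \tag{3.5}$$

If $C$ is compact, (E1) is automatic. So let $\dim H<\infty$ and fix $\xi\in H$. For $y\in C$, let $y'$ be the point of $C\cap[\xi,y]$ nearest to $\xi$. We claim that these points form a bounded set.

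This is clear if $\xi\in C$. Otherwise, suppose that $\|y_n'\|\to\infty$. Separating $[\xi,y_n')$ from $C$ gives unit vectors $\nu_n$ with
$$\langle\nu_n,c\rangle\ge\max\{\langle\nu_n,\xi\rangle,\langle\nu_n,y_n'\rangle\}\qquad(c\in C).$$
Along a subsequence, $\nu_n\to\nu$ and $y_n'/\|y_n'\|\to d$. Then $\nu$ is bounded below on $C$ and $\langle\nu,d\rangle\le0$. This contradicts (3.4), proving the claim.

Thus $\|Ay'\|\le M_\xi$ for all $y$, with some constant $M_\xi$. Monotonicity along $[\xi,y]$ gives
$$\langle Ay,y-\xi\rangle\ge\langle Ay',y-\xi\rangle\ge-M_\xi\|y-\xi\|. \tag{3.6}$$
By (3.5), condition (E1) holds at $\xi$ with $a=-M_\xi\nu_0$.

**Step 4.** *Conditions (M1) and (M2) imply (E2).*

Let $\bar x_n\to x\in C$ and $v_n\to0$. Put $q(y)=\langle y-x,Ay-Ax\rangle\ge0$. There is a constant $L$ such that
$$\|Ay-Ax\|\le L\big(1+\|y-x\|+q(y)\big)\qquad(y\in C). \tag{3.7}$$
This is immediate for compact $C$. In finite dimension, it follows from (3.6) with $\xi=x\pm e_i$, where $(e_i)$ is an orthonormal basis.

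By (3.5), the integrals $\int\|y\|\,d\mu_n$ are bounded. By (2.1),
$$\int q\,d\mu_n=v_n+\langle\bar x_n-x,\bar a_n-Ax\rangle .$$
Integrating (3.7) gives $\|\bar a_n-Ax\|\le O(1)+o(1)\|\bar a_n-Ax\|$. Hence $(\bar a_n)$ is bounded and $\int q\,d\mu_n\to0$. The sequence is relatively compact, because either $\dim H<\infty$ or $\overline{\operatorname{conv}}\,A(C)$ is compact.

Let $a$ be a cluster point. Then $(x,a)$ is forced, so $\langle y-x,Ay-a\rangle\ge0$ on $C$. Replace $y$ by $x+t(y-x)$ and let $t\downarrow0$. We find that $\nu=Ax-a$ satisfies $\langle\nu,y-x\rangle\ge0$ on $C$.

Suppose that $\nu\ne0$. Then $x=x_\nu$. For $\Omega=\{y\in C:\|y-x\|\ge\varepsilon\}$, inequality (3.4) gives
$$\varepsilon\mu_n(\Omega)\le\int_\Omega\|y-x\|\,d\mu_n\le\lambda^{-1}\langle\nu,\bar x_n-x\rangle\to0 .$$
By (3.7), $\int_\Omega\|Ay-Ax\|\,d\mu_n\to0$. Since $\varepsilon$ is arbitrary and $A$ is continuous at $x$, we get $\bar a_n\to Ax$, contrary to $\nu\neq0$. Every cluster point therefore equals $Ax$, which proves (E2).

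Finally, Theorem 3.1 applies because either $H$ is finite-dimensional or $(I-A)(C)$ is bounded. □

**Remark 3.6.** The conditions are easy to test on examples.

- Every continuous pseudo-contractive self-mapping of the unit ball of any Hilbert space extends. In infinite dimension, Theorem 3.5 gives a continuous monotone mapping on that ball which does not.
- Both extension properties fail for a square in $\mathbb R^2$. Both hold for the compact ellipsoid $\{x\in\ell^2:\sum n^2x_n^2\le1\}$, which has empty interior.
- Strict convexity does not suffice in Corollary 3.3. Let $C$ be the unit ball of the strictly convex norm on $\ell^2$ whose square is $\max\{x_1^2,\sum_{n\ge2}x_n^2\}+\sum_n2^{-n}x_n^2$. The normalizations of $e_1+e_n$ converge weakly, but not strongly, to the normalization of $e_1$.

**Remark 3.7.** Theorems 3.2 and 3.5 show that the passage from the classes of [2] to those of [1,5] also admits mappings that cannot be continued beyond their domain, and they identify where this happens.

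Condition (E1) is a monotone counterpart of the condition in [10]. Condition (E2) plays the role of the compatibility conditions in [11,12]. Theorem 3.1 needs neither a potential nor compactness, and it applies in infinite dimension. It does not contain the results of [11,12], since its extension need not be a gradient.

Two cases are not settled here: Theorem 3.1 when $H$ is nonseparable and $T(K)$ is unbounded, and the classification for self-mappings of unbounded sets.
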